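# Successive Convexification at Small Clearance: Tight Worst-Case Bounds for Project-and-Linearize in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures the conservativeness of the *project-and-linearize* step of the Successive Convexification (`SCvx`) algorithm. We consider a convex cost, convex constraints that may include linear dynamics, and $M$ convex keep-out zones, each restricting an $n$-dimensional position. Over all admissible trajectories no costlier than the initial guess, each position is assumed to range over a set of diameter at most one and to miss its zone by at least $\delta$. For fixed $n\ge3$ and $M$, the worst-case number of successions needed to reach the optimum is $\Theta(\delta^{-M(n-2)/2})$ as $\delta\to0$. If also $M\ge9$, halving the optimality gap takes $\Theta(1/\delta)$ successions in the worst case, even for smooth, strongly convex costs whose condition number is bounded independently of $\delta$. The slowdown comes from the choice of separating planes. A centroid rule that remembers earlier positions keeps every iterate feasible and, under the same assumption, reaches the optimum in $O(Mn\log(1/\delta))$ successions.

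**Keywords:** Optimal control, State constraints, Successive convexification, Collision avoidance, Iteration complexity, Lower bounds

## 1. Introduction

Many onboard trajectory planners solve a sequence of convex programs. Each program takes a predictable amount of work, so a real-time guarantee depends on the number of successions. Collision avoidance is usually handled by replacing the exterior of each convex keep-out zone with a half-space. Rosen (1966) and Liu and Lu (2014) linearize the constraint at the current iterate. Mao, Dueri, Szmuk and Açıkmeşe (2017) first project the iterate onto the zone and linearize there. They show that limit points are fixed points, remark that their convex region retains as much feasibility as possible, and attribute the speed of the method to the absence of trust regions. The convex feasible set algorithm of Liu, Lin and Tomizuka (2018) and the convex-concave procedure, see Lipp and Boyd (2016), produce the same iterates when the zones are described by signed distance functions.

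Later analyses of such methods concern the final approach to a solution or the dependence on accuracy. Mao and Açıkmeşe (2021) state an asymptotic superlinear rate, and Messerer et al. (2021) survey local linear rates. Yurtsever and Sra (2022) bound a stationarity gap by $O(1/k)$. Abbaszadehpeivasti et al. (2024) and Gratton and Toint (2026) give sharp accuracy bounds for the difference-of-convex algorithm. We know of no result that determines how many successions are lost through the choice of half-spaces.

To isolate this loss, we study problems in which every admissible trajectory that improves on the initial guess misses the zones by a clearance $\delta$. One succession with the right half-spaces solves such a problem. So does a method that ignores a zone until a collision occurs, in the spirit of Werner et al. (2026), at the price of allowing infeasible trial trajectories on other problems. Every further succession is therefore due to the linearization. On this class `SCvx` terminates finitely, so asymptotic rates give no information.

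Several of our tools are borrowed. The upper bound adapts the covering argument of Dudley (1974) and Bronshteyn and Ivanov (1975). The lower bounds use many shallow cuts, as in Nemirovski's example for Kelley's method, see Nesterov (2004). They also use the multiscale curves of Assouad (1983) and the interpolation theorem of Taylor et al. (2017). The centroid rule applies the center-of-gravity method of Levin (1965) and Newman (1965) to normal vectors, much as Maass and Turán (1994) use cutting planes to learn a half-space.

Under the clearance assumption (Hypothesis 1), the contributions are:

- The exact worst-case order $\delta^{-M(n-2)/2}$ of the number of successions, for fixed $n\ge3$ and $M$. For one obstacle in $\mathbb R^3$ and $T$ time nodes, this is $\delta^{-T/2}$. The costs in the lower bound couple the nodes, and their conditioning depends on $\delta$.
- The exact worst-case order $1/\delta$ of the number of successions needed to halve the gap, for $n\ge3$ and $M\ge9$. It is attained with uniformly conditioned costs, and it equals the order guaranteed by a trust region of radius $\delta$.
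- A different choice of half-spaces that needs only $O(Mn\log(1/\delta))$ successions.

## 2. Successive Convexification with Clearance

### 2.1 Problem Formulation

We use the finite dimensional form of the problem in Mao et al. (2017):

$$
\min_y\{P(y)\mid y\in Y,\ \ y_j\notin\operatorname{int}K_j,\ j=1,\dots,M\}. \tag{1}
$$

Here $y\in\mathbb R^N$ stacks the states and controls, and $P$ is continuous and convex. The set $Y$ is convex and compact, and it includes any linear dynamics. Nonlinear dynamics are not treated.

The *position* $y_j\in\mathbb R^n$, $n\ge2$, consists of $n$ coordinates of $y$, and different positions may share coordinates. Each $K_j\subset\mathbb R^n$ is closed and convex with nonempty interior. With $s$ zones and $T$ nodes, $M=sT$. Let $F$ be the feasible set and $z^{(0)}\in F$ the initial guess, and put

$$
C=\{y\in Y\mid P(y)\le P(z^{(0)})\},\qquad C_j=\{y_j\mid y\in C\}.
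$$

**Hypothesis 1 (Clearance).** For some $\delta\in(0,1/2]$ and all $j$, $\operatorname{diam}C_j\le1$ and $\operatorname{dist}(C_j,K_j)\ge\delta$.

The diameter bound fixes the unit of length. The hypothesis gives $C\subseteq F$, so the optimal value of (1) is $P^*=\min_YP$.

### 2.2 Project and Linearize

Let $x$ lie outside a zone $K$, and let $p$ be its projection onto $K$. Put $d=\|x-p\|$ and $\nu=(x-p)/d$, and define

$$
\ell_x(x')=\langle\nu,x'-p\rangle=d+\langle\nu,x'-x\rangle. \tag{2}
$$

We call the half-space $\{\ell_x\ge0\}$ the *cut* at $x$. For a smooth zone, it is the linearization of the constraint at $p$.

Let $F_z$ be the set of $y\in Y$ such that each $y_j$ lies in the cut at $z_j$. The `SCvx` algorithm chooses

$$
z^{(k+1)}\in\operatorname{argmin}\{P(y)\mid y\in F_{z^{(k)}}\}.
$$

Since $z\in F_z\subseteq F$, the cost never increases and all iterates lie in $C$.

**Remark.** Suppose that a minimizer of a subproblem satisfies all its cuts strictly. Then it is a local minimizer of $P$ on $Y$, and by convexity it is optimal.

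### 2.3 The Centroid Rule

The projection is one of many ways to separate a position from its zone. Define the margin

$$
m_x(\nu)=\inf_{p\in K}\langle\nu,x-p\rangle .
$$

It is concave in $\nu$ and, when finite, affine in $x$. For a finite set $S$ of positions, the separating normals form the compact convex set

$$
W(S)=\{\nu\mid \|\nu\|\le1,\ m_x(\nu)\ge0\ \text{ for all }x\in S\}.
$$

Centroids and volumes are taken within the affine hull of this set.

**Algorithm 1 (`SCvx` with the centroid rule).** Start from $z^{(0)}\in F$ and empty sets $S_j$. At succession $k$:

- **Step 1.** Add $z_j^{(k)}$ to $S_j$. If $\operatorname{conv}S_j$ meets $K_j$, reset $S_j=\{z_j^{(k)}\}$.
- **Step 2.** If $z_j^{(k)}\in\partial K_j$, take the $j$th cut from a supporting plane at that point. Otherwise use $\{x\mid m_x(\bar\nu_j)\ge0\}$, where $\bar\nu_j$ is the centroid of $W(S_j)$.
- **Step 3.** Minimize $P$ over $Y$ subject to these $M$ cuts to get $z^{(k+1)}$.

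The subproblem has the same size as before, and the rule does not use $\delta$.

**Lemma 1 (Invariance).** If $\operatorname{conv}S$ misses $K$, then $m_x(\nu)>0$ for every $x\in S$ and every $\nu$ in the relative interior of $W(S)$. Consequently, Algorithm 1 generates feasible iterates of nonincreasing cost, with or without Hypothesis 1.

*Proof.* By strict separation, some unit vector $\nu^*$ has $m_x(\nu^*)>0$ for all $x\in S$. A relative interior point of $W(S)$ is a convex combination of $\nu^*$, with positive weight, and another point of $W(S)$. Concavity gives the first claim.

In particular, the centroid is nonzero. Its cut therefore excludes $\operatorname{int}K$, and it contains the current position. ∎

## 3. Convergence Analysis

We first divide each $C_j$ into cells within which no cut can stop the motion.

**Lemma 2 (Cells).** Under Hypothesis 1, each $C_j$ can be partitioned into at most $L$ cells such that $\ell_x(x')>0$ whenever $x,x'$ lie in the same cell. The integer $L$ satisfies

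$$
L=O(\delta^{-(n-2)/2})\ \text{ for }n\ge3,\qquad L=O(\log^2(1/\delta))\ \text{ for }n=2,
$$

with constants that depend only on $n$.

*Proof.* Choose orthonormal coordinates in which the last coordinate is at most $0$ on $K_j$ and at least $\delta$ on $C_j$. For $x\in C_j$, write $p=(q,w)$ and $\nu=(g,\eta)$ with $q,g\in\mathbb R^{n-1}$. Primes denote the same quantities for $x'$. Projection is non-expansive, so $\|q-q'\|\le1$.

By (2), the points with $d>1$ can form one cell. Group the other points by the scale $r=2^i\delta\le1$ for which $r\le d<2r$. Within a group, $-2r\le w\le0$. We can therefore split it into $O(1)$ subgroups in which

$$
\langle\nu,\nu'\rangle\ge3/4,\qquad |w-w'|\le r/16 .
$$

Since $x'=p'+d'\nu'$, two points of a subgroup satisfy

$$
\ell_x(x')=d'\langle\nu,\nu'\rangle-\eta(w-w')-\langle g,q-q'\rangle\ \ge\ r/2-\langle g,q-q'\rangle. \tag{3}
$$

The points of the subgroup with $\|g\|<r/2$ thus form one cell.

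Divide the remaining points into classes by the number $\tau\in\{1,\frac12,\frac14,\dots\}$ for which $\tau/2<\|g\|\le\tau$. Fix a class, and put $\rho=r/\tau\le2$ and $u=g/\|g\|$. The supporting plane inequality $\langle\nu,p'-p\rangle\le0$ gives

$$
\langle u,q'-q\rangle\le\rho/8 \tag{4}
$$

for any two points of the class.

Let $G$ be the closed convex hull of the points $q$ of the class. The point $q+u$ is at distance at most $1$ from $G$. By (4), the point $q+(1+\rho/8)u$ is at distance at least $1$. Hence $q+u$ lies within $\rho/8$ of the surface $\{\operatorname{dist}(\cdot,G)=1\}$.

This surface bounds a convex body contained in a ball of radius $2$ in $\mathbb R^{n-1}$. It is the image of that ball's sphere under the non-expansive projection onto the body. It can therefore be covered by $O(\rho^{-(n-2)/2})$ sets of diameter $\sqrt\rho/2$. Since $\rho/4\le\sqrt\rho/2$, the class splits into that many cells in which

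$$
\|(q+u)-(q'+u')\|\le\sqrt\rho .
$$

Using $\langle a,b\rangle\le\|a+b\|^2/4$ and (4), we get within each cell

$$
\langle u,q-q'\rangle=\langle u-u',q-q'\rangle+\langle u',q-q'\rangle\le\rho/4+\rho/8 .
$$

Thus $\langle g,q-q'\rangle\le3r/8$, and (3) is positive.

It remains to sum $O((\tau/r)^{(n-2)/2})$ over the dyadic values $r/2\le\tau\le1$ and $\delta\le r\le1$. Both sums are geometric for $n\ge3$. For $n=2$ there are $O(\log^2(1/\delta))$ bounded terms. ∎

**Theorem 3 (Upper bounds for project-and-linearize).** Under Hypothesis 1, every run of `SCvx` satisfies

$$
P(z^{(k)})-P^*\le(1-\delta)^k\,\big(P(z^{(0)})-P^*\big), \tag{5}
$$

and $z^{(k)}$ is optimal for all $k\ge L^M$.

*Proof.* Let $y^*$ be optimal and $z\in C$. Moving from $z$ to $z+\delta(y^*-z)$ changes each position by at most $\delta$. By (2), the new point lies in $F_z$. Convexity of $P$ gives (5).

Next, label each iterate by the cells of its $M$ positions. Two of the first $L^M+1$ iterates, say $z^{(k)}$ and $z^{(l)}$ with $k<l$, have the same label. By Lemma 2, $z^{(l)}$ satisfies all cuts at $z^{(k)}$ strictly. Since $P(z^{(l)})\le P(z^{(k+1)})$, it also minimizes $P$ over $F_{z^{(k)}}$. By the remark in Section 2.2, it is optimal. ∎

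The proof of (5) uses only the freedom to move each position by $\delta$, which a trust region of that radius would also provide.

For the centroid rule we need the theorem of Grünbaum (1960): a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Theorem 4 (Upper bound for the centroid rule).** Under Hypothesis 1, Algorithm 1 reaches an optimal point within $1+2.2\,Mn\ln(1+1/\delta)$ successions.

*Proof.* The iterates lie in $C$, so no reset occurs. Fix $j$. Let $W_k$ be the set $W(S_j)$ at succession $k$, and let $\bar\nu_k$ be its centroid.

There is a unit vector $\nu^*$ with $m_x(\nu^*)\ge\delta$ on $C_j$. The diameter bound gives $m_x(\nu)\ge-1$ for all $x\in C_j$ and $\nu\in W_0$. With $\theta=\delta/(1+\delta)$, concavity yields

$$
(1-\theta)\nu^*+\theta W_0\subseteq W_k\subseteq W_0 .
$$

All the sets $W_k$ thus have the same affine hull, and $\operatorname{vol}W_k\ge\theta^n\operatorname{vol}W_0$.

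Suppose that the $j$th cut is active at $x=z_j^{(k+1)}$, so that $m_x(\bar\nu_k)=0$. By Lemma 1, $\bar\nu_k$ is not in the relative interior of $W_{k+1}$. Within the common affine hull, $W_{k+1}$ therefore lies on one side of a hyperplane through $\bar\nu_k$. Hence $\operatorname{vol}W_{k+1}\le(1-1/e)\operatorname{vol}W_k$.

For each $j$, this can happen at most

$$
\frac{n\ln(1/\theta)}{\ln(e/(e-1))}\le2.2\,n\ln(1+1/\delta)
$$

times. A succession with no active cut ends at an optimal point. ∎

## 4. Lower Bounds

We now show that Theorem 3 is sharp in dimension three and higher. Fix $n\ge3$ and let $\delta$ be small. Write a position as $(\xi,w)$, where $w$ is the altitude and $\xi=(\alpha,\beta)\in\mathbb R^{n-2}\times\mathbb R$ is horizontal. We take $Y=X^M$, with one factor for each node, where

$$
X=\{(\alpha,\beta,w)\mid\|\alpha\|\le\tfrac14,\ -\tfrac12\le\beta\le0,\ -\delta\le w\le0\}.
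$$

The set $X$ has diameter at most $1$.

Put $\sigma=\sqrt{7\delta}$ and $V=\{v\in\mathbb Z^{n-2}\mid\sigma\|v\|\le1/4\}$. For $v\in V$, define a horizontal point and an affine function by

$$
\chi_v=(\sigma v,-\sigma^2\|v\|^2),\qquad
\lambda_v(\alpha,\beta)=\sigma^2+\beta+2\sigma\langle v,\alpha\rangle-\sigma^2\|v\|^2 .
$$

They satisfy

$$
\lambda_v(\chi_{v'})=\sigma^2\big(1-\|v-v'\|^2\big). \tag{6}
$$

The next lemma produces these functions as the cuts of an obstacle that lies entirely below $X$.

**Lemma 5 (The obstacle).** There is a convex $C^2$ function $h$ on $\mathbb R^n$, taking negative values, such that $K=\{h\le0\}$ lies in $\{w\le-2\delta\}$. For each $v\in V$, the cut at $(\chi_v,0)$ is

$$
\kappa_v\lambda_v(\xi)+3\delta w\ge0,\qquad\text{with }\kappa_v>0 .
$$

*Proof.* The gradient $\nabla\lambda_v=(2\sigma v,1)$ has norm at most $\sqrt{5}/2$. Put

$$
u_v=\nabla\lambda_v/\|\nabla\lambda_v\|,\qquad \rho_v=\sigma^2/\|\nabla\lambda_v\|>6\delta .
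$$

All inner products $\langle u_v,u_{v'}\rangle$ are positive. Since $\rho_v>6\delta$, there is $b_v\in(0,\rho_v)$ with $b_v+9\delta^2/b_v=\rho_v$. Define

$$
p_v=(\chi_v-b_vu_v,\,-3\delta),\qquad A_v(x)=\langle(\chi_v,0)-p_v,\ x-p_v\rangle .
$$

Expanding gives $A_v(\xi,w)=\kappa_v\lambda_v(\xi)+3\delta w$ with $\kappa_v=b_v/\|\nabla\lambda_v\|$. For $v'\ne v$, equation (6) gives

$$
A_v(p_{v'})=b_v\big(-\rho_v\|v-v'\|^2+b_v-b_{v'}\langle u_v,u_{v'}\rangle\big)<0 .
$$

Also let $A_\infty(\xi,w)=w+2\delta$, which is negative at every $p_v$. Choose $\varepsilon>0$ so that $A_i(p_v)<-\varepsilon$ whenever $i\ne v$, and set

$$
h(x)=\sum_{i\in V\cup\{\infty\}}\max\{0,\,1+A_i(x)/\varepsilon\}^3-1 .
$$

This function is convex and $C^2$, and $h\le0$ implies $A_\infty\le0$. Near $p_v$, only the term $i=v$ is nonzero. Thus $h(p_v)=0$, and $\nabla h(p_v)$ is a positive multiple of $(\chi_v,0)-p_v$. It follows that $h$ takes negative values and that $p_v$ is the projection of $(\chi_v,0)$ onto $K$. ∎

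We use $K_j=K$ for every node. Then Hypothesis 1 holds and $F=Y$. The constraint qualifications of Mao et al. (2017) hold as well: the constraint gradients are nonzero and act on separate blocks, and every $F_z$ has interior points.

A *walk* of length $R$ is a family $v_j(t)\in V$, for $1\le j\le M$ and $0\le t\le R$, with $\|v_j(t+1)-v_j(t)\|=1$ for all $j$ and all $t<R$. Given weights $\omega_j>0$ with sum $1$, put

$$
Q(s,t)=\sum_j\omega_j\|v_j(s)-v_j(t)\|^2,\qquad
a_t(\xi_1,\dots,\xi_M)=\sum_j\omega_j\lambda_{v_j(t)}(\xi_j).
$$

Let $\xi(t)$ stack the points $\chi_{v_j(t)}$. Let $z(t)\in Y$ have these horizontal coordinates and zero altitudes. By (6),

$$
a_t(\xi(s))=\sigma^2\big(1-Q(s,t)\big),\qquad a_t(\xi(t+1))=0 . \tag{7}
$$

We make `SCvx` follow a walk by prescribing values and gradients of the cost. For finitely many triples $(x_i,G_i,f_i)$, write

$$
D_{si}=f_s-f_i-\langle G_i,x_s-x_i\rangle .
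$$

Taylor et al. (2017) prove the following. The triples are points, gradients and values of a convex function with $\Lambda$-Lipschitz gradient if and only if $D_{si}\ge\|G_s-G_i\|^2/(2\Lambda)$ for all $s,i$.

**Lemma 6 (Following a walk).** Take the triples $(\xi(i),\gamma_i\nabla a_{i-1},f_i)$, $1\le i\le R$, with $\gamma_i>0$, and possibly finitely many others. Suppose that for some $c\in(0,1]$ all pairs satisfy

$$
D_{si}\ge c\,\big(\|x_s-x_i\|^2+\|G_s-G_i\|^2\big). \tag{8}
$$

Then the triples are interpolated by a function $f$ for which the cost $P=f(\xi_1,\dots,\xi_M)+\sum_jw_j^2$ is $c$-strongly convex with $(3/c)$-Lipschitz gradient. Started at $z(1)$, `SCvx` generates $z(2),\dots,z(R)$.

*Proof.* Subtract the values and gradients of $c\|x\|^2/2$ from the data. The new data satisfy

$$
\tilde D_{si}\ge\tfrac c2\big(\|x_s-x_i\|^2+\|G_s-G_i\|^2\big)\ge\tfrac c4\|\tilde G_s-\tilde G_i\|^2 .
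$$

Interpolate them with $\Lambda=2/c$ and add the quadratic back. This gives $f$ with the stated constants.

By Lemma 5 and (6), $z(t+1)\in F_{z(t)}$. Every $y\in F_{z(t)}$ has altitudes $w_j\le0$, so its horizontal part $\xi$ satisfies $a_t(\xi)\ge0$. Convexity and (7) give

$$
P(y)\ge f_{t+1}+\gamma_{t+1}a_t(\xi)\ge f_{t+1}=P(z(t+1)).
$$

By strong convexity, $z(t+1)$ is the only minimizer. ∎

For two triples of the walk, (7) gives

$$
D_{si}=f_s-f_i+\gamma_i\sigma^2\big(Q(s,i-1)-1\big). \tag{9}
$$

It remains to find long walks that stay away from their own past.

**Lemma 7 (A space-filling walk).** For fixed $n\ge3$ and $M$, and weights $\omega_j=1/M$, there is a walk of length $\Omega(\delta^{-M(n-2)/2})$ such that $Q(s,t)>1$ whenever $|s-t|\ge2$.

*Proof.* Let $m=M(n-2)$. Call a vector of $\mathbb Z^m$ a *move* if each of its $M$ blocks is a signed coordinate vector. Every move has squared norm $M$. Let $d_1=(e_1,\dots,e_1)$.

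We claim that $d_1$ extends to a basis $d_1,\dots,d_m$ of moves with $|\langle d_1,d_i\rangle|<M/2$ for $i\ge2$. For each $a\ge2$, the moves with all blocks $\pm e_a$ are orthogonal to $d_1$ and span the $e_a$-coordinates. This settles $M=1$. For $M\ge2$, also take the moves with all blocks $\pm e_1$ and exactly $\lfloor M/2\rfloor$ minus signs. Their inner product with $d_1$ is $M\bmod2$, which is less than $M/2$. Their differences, together with $d_1$, span the $e_1$-coordinates. The claim follows.

Traverse the grid $\{0,\dots,\mu-1\}^m$, $\mu\ge2$, in back-and-forth order. Full sweeps of the first coordinate alternate with single steps in another coordinate. Map the grid by $g\mapsto B\sum_i g_id_i$, and divide each edge into $B$ moves.

Disjoint grid edges are at distance at least $1$. For a large integer $B=B(n,M)$, their images are therefore more than $\sqrt M$ apart.

Now take two points at least two moves apart, on the same edge or on consecutive edges. If no corner separates them, their squared distance is at least $4M$. Otherwise they differ by $\pm ad_1\pm bd_i$ with integers $a,b\ge1$, and their squared distance exceeds $M(a^2+b^2-ab)\ge M$. Thus $Q>1$ in all cases.

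Every block has norm at most $Bm\mu$. The choice $\mu=\lfloor1/(4\sigma Bm)\rfloor$ keeps the walk in $V$, and its length is $B(\mu^m-1)$. ∎

**Lemma 8 (A spreading walk).** For $M=9$, there are fixed weights and a walk of length $R=\Theta(1/\delta)$, with $\sigma^2R\le10^{-6}$, such that

$$
Q(s,t)\ge1.2\,|s-t|\qquad\text{whenever }|s-t|\ge2 .
$$

*Proof.* All nodes move along the first axis of $\mathbb Z^{n-2}$. Put $B=10^5$, and let $I\ge1$ be the largest integer with $\sigma B4^I\le1/4$. Set $R=B\,16^I$, so that $1/(256B)<\sigma^2R\le1/(16B)$. Write $\Delta=|s-t|$.

*Short lags.* Three nodes have weight $0.3$ each and follow the triangle waves

$$
\operatorname{dist}(t-jB,\,6B\mathbb Z),\qquad j=0,1,2 .
$$

They turn at distinct multiples of $B$. If $2\le\Delta\le B$, at least two of them do not turn strictly between $s$ and $t$. Hence $Q\ge0.6\Delta^2\ge1.2\Delta$.

*Long lags.* The other six nodes have weight $1/60$ each. For $r=0,1,2$, define the $1$-Lipschitz complex function

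$$
g_r(t)=\frac B2\sum_{\substack{1\le i\le I\\ i\equiv r\ (\mathrm{mod}\ 3)}}4^i\exp\!\Big(\frac{\sqrt{-1}\,t}{B\,16^i}\Big).
$$

Round each of the six real and imaginary parts $g(t)$ to the integer in $(g(t)-1,g(t)+1]$ that has the parity of $t$. Consecutive rounded values differ by an odd integer of absolute value less than $3$, hence by $\pm1$. All nine nodes stay within $B4^I$ of the origin, so the walk lies in $V$.

Let $B<\Delta\le R$. Choose $i$ with $16^{i-1}<\Delta/B\le16^i$, and put $E=\Delta/4^i$. Then $B4^i<16E$ and $E^2>B\Delta/16$. In the sum $g_r$ that contains the index $i$:

- Term $i$ changes by at least $0.95E/2$, because $2\sin(x/2)\ge0.95x$ on $[0,1]$.
- The terms of larger index change by at most $E/126$ in total, by their Lipschitz constants.
- The terms of smaller index change by at most $B4^i/63<16E/63$ in total, by their amplitudes.

Hence $|g_r(s)-g_r(t)|\ge E/5$, and its square is at least $250\Delta$. Rounding changes this difference by a vector of squared norm at most $8$. Using $\|a+b\|^2\ge\|a\|^2/2-\|b\|^2$, we obtain

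$$
Q\ge(125\Delta-8)/60\ge1.2\Delta .
$$

This covers all remaining lags. ∎

**Theorem 9 (Lower bounds for project-and-linearize).** Fix $n\ge3$ and $M\ge1$, and let $\delta$ be sufficiently small. Take $Y=X^M$ and the obstacle of Lemma 5, so that Hypothesis 1 holds. Each statement below holds for some initial guess and some strongly convex cost with Lipschitz gradient.

(a) `SCvx` needs $\Omega(\delta^{-M(n-2)/2})$ successions to reach the optimum. The implied constant depends only on $n$ and $M$.

(b) If $M\ge9$, `SCvx` needs $\Omega(1/\delta)$ successions to halve $P-P^*$. Here the strong convexity modulus and the Lipschitz constant of $\nabla P$ are absolute constants.

By Theorem 3, both orders are exact.

*Proof.* (a) Take the walk of Lemma 7, and set $f_R=0$ and $\gamma_R=1$. We choose the other data for $i=R-1,\dots,1$ in turn.

First choose $f_i>f_{i+1}$ so large that $D_{is}>0$ for all $s>i$. These conditions do not involve $\gamma_i$. Then choose $\gamma_i$ so large that $D_{si}>0$ for all $s>i$. This is possible by (9), because $Q(s,i-1)>1$.

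There are finitely many pairs, so (8) holds for some $c>0$. By Lemma 6, the run from $z(1)$ has strictly decreasing costs $f_1>\dots>f_R$. It therefore needs at least $R-1$ successions.

(b) Suppose first that $M=9$. Take the walk of Lemma 8 with

$$
\gamma_i=4,\qquad f_i=1-4.4\,\sigma^2i\ \in(0.99,1).
$$

Writing $Q=Q(s,i-1)$, equation (9) becomes

$$
D_{si}=4\sigma^2\big(1.1(i-s)+Q-1\big).
$$

If $s<i$, the bracket is at least $Q+0.1$. If $s>i$, Lemma 8 gives $s-i+1\le Q/1.2$, and the bracket is at least $Q/12+0.1$. In both cases,

$$
D_{si}\ge\sigma^2(Q+1)/3 .
$$

The definitions of $\chi_v$ and $a_t$, with $1/60\le\omega_j\le1$, give

$$
\|x_s-x_i\|^2\le75\,\sigma^2Q(s,i),\qquad \|G_s-G_i\|^2\le64\,\sigma^2Q(s-1,i-1).
$$

By the triangle inequality for $\sqrt{Q(\cdot,\cdot)}$, both $Q(s,i)$ and $Q(s-1,i-1)$ are at most $2(Q+1)$. So (8) holds along the walk with an absolute constant.

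Add the triple $(\xi_*,0,0)$, where $\xi_*$ places every node at $\alpha=0$, $\beta=-1/2$. For small $\delta$, we have $a_t(\xi_*)\le\sigma^2-1/2\le-3/8$. Therefore

$$
D_{*i}=-f_i-4a_{i-1}(\xi_*)\ge\tfrac12,\qquad D_{i*}=f_i\ge\tfrac12 .
$$

All points and gradients are bounded by absolute constants, so (8) still holds with an absolute constant.

Lemma 6 now supplies the cost. The added triple makes $P^*=0$. The run starts at a cost below $1$, and its cost stays above $0.99$ for $R-1=\Theta(1/\delta)$ successions.

If $M>9$, give each extra node the separate cost $\|y_j-z_j^{(0)}\|^2$. Those nodes never move. ∎

**Remark.** The costs above couple the nodes. Each can be written as a terminal cost of a linear system that stores its past positions in its state. We have not optimized the constants, and the one in part (b) is very small.

## 5. A Worked Example

The slowdown already occurs with one node, a quadratic cost and a cylinder of finite height. Let $\delta\le1/100$, write a position as $(\xi,w)\in\mathbb R^2\times\mathbb R$, and take

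$$
K=\{\|\xi\|\le1,\ -1\le w\le-\delta\},\qquad Y=\{\|\xi\|\le2,\ w=0\}.
$$

The vehicle flies at height $\delta$ above the roof. Its cost is $\|\xi-g\|^2$, where the goal $g=(-4\sqrt\delta,0)$ lies over the roof. The rim is not smooth, but the cuts (2) are well defined.

Suppose that $\xi=(1+b)u$, with $b\ge\delta$, $u=(\cos\theta,\sin\theta)$ and $\pi/6\le\theta\le5\pi/6$. The projection is the rim point $(u,-\delta)$, so on $Y$ the cut is

$$
\langle u,\xi'\rangle\ge1-\delta^2/b .
$$

This excludes the goal. With $u^\perp=(-\sin\theta,\cos\theta)$, the next iterate is

$$
\xi'=(1-\delta^2/b)\,u+4\sqrt\delta\,\sin\theta\;u^\perp .
$$

Thus $\|\xi'\|^2\ge(1-\delta)^2+4\delta=(1+\delta)^2$, and the angle increases by at most $4\sqrt\delta/(1-\delta)$.

Start from $b=\delta$ and $\theta=\pi/6$. By induction, every iterate with $k\le1/(2\sqrt\delta)$ lies outside the rim, at distance more than $0.6$ from the goal. The algorithm travels around an obstacle that it could fly over.

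For $\delta=10^{-6}$, project-and-linearize therefore needs more than $500$ successions. After rescaling, Hypothesis 1 holds with clearance $\delta/4$, and Theorem 4 guarantees at most $101$ for the centroid rule.

## 6. Conclusion

For problems with clearance $\delta$, and for fixed $n\ge3$ and $M$, project-and-linearize needs $\Theta(\delta^{-M(n-2)/2})$ successions in the worst case. With at least nine constraints, its worst-case time to halve the gap has the same order as the guarantee for a trust region of radius $\delta$. The centroid rule reduces the count to $O(Mn\log(1/\delta))$ with subproblems of the same size. That count excludes the work of computing $M$ centroids, each in dimension at most $n$, at every succession.

For $n=2$, which covers the unbounded cylinders used by Mao et al. (2017), Theorem 3 gives a polylogarithmic bound for fixed $M$ under Hypothesis 1. We do not claim that this bound is tight. It also remains open whether Theorem 4 is optimal, and whether a rule that sees only the current position and its zone can match it.
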